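# A Short Proof of the Strong Kuhn-Tucker Conditions in Nonsmooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a multiobjective optimization problem in $\mathbb R^n$ with finitely many locally Lipschitz objectives and inequality constraints. Zhao proved that a Geoffrion properly efficient solution satisfies the strong Kuhn-Tucker conditions, provided that an Abadie-type regularity condition holds and certain cones generated by Clarke subdifferentials are closed. We give a short direct proof of this theorem, based on one scalar inequality and a point of least norm. No mean value theorem, extraction of subsequences or theorem of the alternative is used. The proof needs only the weak Abadie regularity condition in place of Zhao's condition.

**Key words:** *nonsmooth multiobjective optimization, strong Kuhn-Tucker conditions, Geoffrion properly efficient solution, regularity conditions, Clarke subdifferential*

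**Mathematics Subject Classification:** *90C29, 90C46*

## 1 Introduction

A multiplier rule for a multiobjective problem is called strong if every objective receives a positive multiplier. For differentiable problems, Maeda [9] derived such a rule from a condition involving both the objectives and the constraints. Burachik and Rizvi [1] obtained one at Geoffrion properly efficient solutions under a condition of Abadie type. Zhao [12] extended their result to locally Lipschitz data, assuming an extended generalized Abadie regularity condition (EGARC) and the closedness of certain cones.

Zhao's proof has two stages. The first shows that some systems of inequalities in the Clarke derivatives have no solution. It argues by contradiction: the set of objectives that increase along a sequence is made constant, and the mean value theorem and upper semicontinuity of the Clarke derivative are used to show that the trade-off quotients diverge. The second stage invokes the generalized Tucker theorem of Giorgi, Jiménez and Novo [6] and a lemma from [10].

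Huy, Kim and Tuyen [7] used the same scheme of index sets and quotients for second-order conditions with $C^{1,1}$ data. The later work closest to ours is that of Xiao, Tuyen, Yao and Wen [11]. They obtained the conclusion of the first stage under a weak Abadie regularity condition (WARC), as a corollary of a second-order theorem proved by contradiction. Chen et al. [2] treated Borwein proper efficiency for Clarke regular data, with a multiplier rule under Gâteaux differentiability. For further Tucker-type theorems, see [4].

This paper proves both stages directly. We write proper efficiency as a single inequality that is positively homogeneous in the increments of the objectives. The first stage is then one passage to the upper limit. For the second, we apply the first to the negative of a point of least norm and find that this point is zero. The result is Theorems 4.1 and 4.2 of [12] at full strength, with (WARC) allowed in place of (EGARC).

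The ingredients are classical. Inequality (4.1) below restates the inconsistency of a system used by Geoffrion [5] to scalarize convex problems (see also [8, Proposition 4.1]). Adding one multiplier rule per objective is a device from the same proof. The Lipschitz estimate in (4.2) appears in the proof of [11, Lemma 2.1], and the point of least norm comes from the usual proof of the separation theorem. Our contribution is the short argument that combines them.

## 2 Preliminaries

Let $I=\{1,\dots,l\}$ and $J=\{1,\dots,m\}$, and let $f_i,g_j:\mathbb R^n\to\mathbb R$ be locally Lipschitz for $i\in I$ and $j\in J$. We study the problem

$$\text{(P)}\qquad \min\ (f_1(x),\dots,f_l(x))\quad\text{s.t.}\quad g_j(x)\le0,\ j\in J.$$

Its feasible set is denoted by $S$, and $J(\bar x)=\{j\in J\mid g_j(\bar x)=0\}$. The norm is Euclidean. We write $\operatorname{coneconv}A$ for the set of finite nonnegative combinations of elements of $A$, which is $\{0\}$ if $A$ is empty.

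**Definition 2.1** ([5]). A point $\bar x\in S$ is a Geoffrion properly efficient solution of (P) if there is $M>0$ with the following property. Whenever $x\in S$, $i\in I$ and $f_i(x)<f_i(\bar x)$, some $k\in I$ satisfies

$$f_i(\bar x)-f_i(x)\le M\big(f_k(x)-f_k(\bar x)\big).$$

This inequality forces $f_k(x)>f_k(\bar x)$. Hence $\bar x$ is efficient, and the definition is the usual one with the denominator cleared.

**Definition 2.2.** The contingent cone $T(C,\bar x)$ to a set $C$ at $\bar x\in C$ consists of all $d\in\mathbb R^n$ for which there are $t_r\to0^+$ and $d_r\to d$ with $\bar x+t_rd_r\in C$ for every $r$.

**Definition 2.3** ([3]). For a locally Lipschitz function $h$, the Clarke derivative and subdifferential are

$$h^\circ(\bar x,d)=\limsup_{y\to\bar x,\ t\to0^+}\frac{h(y+td)-h(y)}{t},$$

$$\partial_ch(\bar x)=\{\xi\in\mathbb R^n\mid\langle\xi,d\rangle\le h^\circ(\bar x,d)\ \text{for all }d\in\mathbb R^n\}.$$

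We need only one basic fact from nonsmooth analysis.

**Lemma 2.4** ([3, Proposition 2.1.2]). *If $h:\mathbb R^n\to\mathbb R$ is locally Lipschitz, then $\partial_ch(\bar x)$ is nonempty, compact and convex, and $h^\circ(\bar x,d)=\max\{\langle\xi,d\rangle\mid\xi\in\partial_ch(\bar x)\}$ for every $d$.*

## 3 Regularity Conditions

For $\bar x\in S$ and $i\in I$, put

$$M^i(\bar x)=\{x\in S\mid f_i(x)\le f_i(\bar x)\},$$

$$L(\bar x)=\{d\in\mathbb R^n\mid f_k^\circ(\bar x,d)\le0\ (k\in I),\ \ g_j^\circ(\bar x,d)\le0\ (j\in J(\bar x))\}.$$

The conditions of [12] and [11] are, respectively,

$$\text{(EGARC)}\qquad L(\bar x)\subseteq\bigcap_{i\in I}T(M^i(\bar x),\bar x),$$

$$\text{(WARC)}\qquad L(\bar x)\subseteq T(S,\bar x).$$

Since $M^i(\bar x)\subseteq S$, (EGARC) implies (WARC). We use only (WARC) below.

## 4 Strong Kuhn-Tucker Conditions

The first theorem says that no direction in $L(\bar x)$ makes any $f_i^\circ(\bar x,\cdot)$ negative. This is [12, Theorem 4.1] under (EGARC), and it is proved in [11, Section 5] under (WARC).

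**Theorem 4.1.** *Let $\bar x$ be a Geoffrion properly efficient solution of (P) at which (EGARC), or merely (WARC), holds. Then $f_i^\circ(\bar x,d)=0$ for all $i\in I$ and $d\in L(\bar x)$.*

*Proof.* Fix $i\in I$ and write $\Delta_k(x)=f_k(x)-f_k(\bar x)$. Then

$$\Delta_i(x)+M\max_{k\in I}\Delta_k(x)\ge0\qquad\text{for all }x\in S.\tag{4.1}$$

Indeed, both terms are nonnegative if $\Delta_i(x)\ge0$, and otherwise (4.1) is Definition 2.1.

Let $d\in L(\bar x)$. By (WARC), there are points $x_r=\bar x+t_rd_r\in S$ with $t_r\to0^+$ and $d_r\to d$. The Lipschitz property gives $f_k(x_r)=f_k(\bar x+t_rd)+o(t_r)$, so

$$\limsup_{r\to\infty}\frac{\Delta_k(x_r)}{t_r}\le f_k^\circ(\bar x,d)\le0,\qquad k\in I.\tag{4.2}$$

Put $x=x_r$ in (4.1), divide by $t_r$ and take the upper limit. Since $I$ is finite, (4.2) yields

$$0\le f_i^\circ(\bar x,d)+M\max_{k\in I}f_k^\circ(\bar x,d)\le f_i^\circ(\bar x,d)\le0.\qquad\square$$

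We can now prove the main theorem, [12, Theorem 4.2].

**Theorem 4.2.** *Let $\bar x$ be a Geoffrion properly efficient solution of (P) at which (EGARC), or merely (WARC), holds. Suppose that for each $i\in I$ the cone*

$$D_i=\operatorname{coneconv}\Big(\bigcup_{k\ne i}\partial_cf_k(\bar x)\Big)+\operatorname{coneconv}\Big(\bigcup_{j\in J(\bar x)}\partial_cg_j(\bar x)\Big)$$

*is closed. Then there are $\lambda_i>0$ $(i\in I)$ and $u_j\ge0$ $(j\in J)$ such that*

$$0\in\sum_{i\in I}\lambda_i\partial_cf_i(\bar x)+\sum_{j\in J}u_j\partial_cg_j(\bar x),\qquad u_jg_j(\bar x)=0\quad(j\in J).\tag{4.3}$$

*Proof.* Fix $i\in I$. The set $C=\partial_cf_i(\bar x)+D_i$ is nonempty and convex. It is closed, being the sum of a compact set and a closed set. Let $p$ be its point of least norm, and put $d=-p$. For $z\in C$, expanding $\|p+t(z-p)\|^2\ge\|p\|^2$ as $t\to0^+$ gives

$$\langle z,d\rangle\le-\|p\|^2.\tag{4.4}$$

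Taking $z\in\partial_cf_i(\bar x)$ in (4.4), we get $f_i^\circ(\bar x,d)\le-\|p\|^2$ by Lemma 2.4. Taking $z=p+\eta$ with $\eta\in D_i$, we get $\langle\eta,d\rangle\le0$. By Lemma 2.4 again, $f_k^\circ(\bar x,d)\le0$ for $k\ne i$ and $g_j^\circ(\bar x,d)\le0$ for $j\in J(\bar x)$. Thus $d\in L(\bar x)$, and Theorem 4.1 gives

$$0=f_i^\circ(\bar x,d)\le-\|p\|^2.$$

Hence $p=0$, that is, $0\in\partial_cf_i(\bar x)+D_i$.

Recall that $aA+bA=(a+b)A$ for a convex set $A$ and $a,b\ge0$. Grouping terms from the same subdifferential, we therefore have $\alpha_{ik},\beta_{ij}\ge0$ with

$$0\in\partial_cf_i(\bar x)+\sum_{k\ne i}\alpha_{ik}\partial_cf_k(\bar x)+\sum_{j\in J(\bar x)}\beta_{ij}\partial_cg_j(\bar x).$$

Adding these inclusions over $i\in I$ gives (4.3), with $\lambda_k=1+\sum_{i\ne k}\alpha_{ik}$, with $u_j=\sum_{i\in I}\beta_{ij}$ for $j\in J(\bar x)$, and with $u_j=0$ otherwise. $\square$

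**Remark 4.3.** The closedness assumption cannot simply be dropped [12, Example 4.6], but the proof shows that it can be relaxed. Let $D$ be the convex cone generated by all $\partial_cf_k(\bar x)$, $k\in I$, and $\partial_cg_j(\bar x)$, $j\in J(\bar x)$. It suffices that $\operatorname{cl}D_i\subseteq D$ for each $i$, which holds if every $D_i$ is closed and also if $D$ is closed. Indeed, the argument with $\operatorname{cl}D_i$ in place of $D_i$ gives $0\in\partial_cf_i(\bar x)+D$ for each $i$, and these inclusions are added as before.

**Example 4.4.** On $\mathbb R^2$, let

$$f_1(x)=x_1+x_2^2,\qquad f_2(x)=-x_1+x_2^2,\qquad g_1(x)=\|x\|-x_2,\qquad \bar x=(0,0).$$

Then $S=\{0\}\times\mathbb R_+$. The point $\bar x$ minimizes both objectives on $S$, so it is Geoffrion properly efficient. We have $L(\bar x)=T(S,\bar x)=S$ and $M^1(\bar x)=M^2(\bar x)=\{\bar x\}$. Thus (WARC) holds and (EGARC) fails.

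The set $\partial_cg_1(\bar x)$ is the closed unit disc centered at $(0,-1)$. Each $D_i$ is therefore the union of the open lower half-plane and a horizontal ray, and is not closed. However, $D$ is the closed lower half-plane, so Remark 4.3 applies. Indeed, (4.3) holds with $\lambda_1=\lambda_2=1$ and $u_1=0$.

## 5 Concluding Remarks

Each assumption of Theorem 4.2 is used once. Proper efficiency gives the inequality (4.1), the regularity condition supplies the feasible sequence along which it is differentiated, and closedness provides the point of least norm. The sets $M^i(\bar x)$ play no role beyond being contained in $S$.
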